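# Tight approximation thresholds for covering matrix columns by few extreme rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a rational matrix with $n$ columns, and let $d$ be the dimension of the cone $\mathcal F=\{v\mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$. We ask how few extreme rays of $\mathcal F$ an efficient algorithm can use to cover a given set $R$ of columns. A greedy procedure is within a factor $(n+1)/2$ of the optimum, and within $(n+2)/4$ when all columns must be covered. We prove that the factors $(1/2-\varepsilon)n$ and $(1/4-\varepsilon)n$, respectively, are NP-hard to achieve. This holds even when a smallest cover has local and global ratio one and the algorithm may return a cover of any ratio. For matrices with entries in $\{0,\pm1\}$ and every fixed $\delta>0$, it is also NP-hard to tell whether one ray covers $R$ or at least $d-d^\delta$ rays are needed. Finally, we give an algorithm which shows that $d^\delta$ cannot be replaced by $d^{o(1)}$, unless NP has subexponential time algorithms.

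**Keywords:** Extreme rays, elementary modes, matrix covering, hardness of approximation, degeneracy.

## 1 Introduction

An extreme ray $v$ of the cone $\mathcal F=\{v\in\mathbb R^n\mid Sv=\mathbf 0,\ v\ge \mathbf 0\}$ covers those columns of $S$ on which it is positive. This paper concerns the number of extreme rays needed to cover a prescribed set $R$ of columns.

When $S$ is the stoichiometric matrix of a network of irreversible reactions, the extreme rays are its elementary modes. A cover then accounts for the reactions in $R$ by a list of steady-state pathways. Freire *et al.* [6] measure the quality of such a list by its *local* and *global ratios*, which describe how unequal the fluxes are. They prove that both are NP-hard to minimize, and they identify one tractable case: if all columns must be covered, the global ratio is minimized by solving a linear program and decomposing the solution into extreme rays. For the local ratio, their Algorithm 1 repeatedly adds a ray through an uncovered column.

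A list of pathways is easier to interpret when it is short, so it is natural to ask how far these methods can be improved in the number of rays. The decomposition step in [6] uses an algorithm of Jungers *et al.* [9] and is described there as having minimum cardinality. Unless P = NP this cannot hold for every vector, since decomposing a flow into the fewest paths is NP-hard [13]. However, a cover need not add up to any given vector, and one might hope to find a short cover by accepting a worse ratio. We show that this freedom is of almost no help in the worst case.

The closest earlier lower bounds we know are the following. In [1], Acuña *et al.* prove that it is NP-complete to decide whether one elementary mode contains two given reactions. In [3], Björklund *et al.* prove that, unless P = NP, one cannot efficiently find a cycle of length $n^\varepsilon$ in a Hamiltonian digraph of bounded outdegree. If each vertex is split into an arc and $R$ consists of these arcs, this gives a factor $n^{1-\varepsilon}$ for our problem.

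We obtain linear lower bounds with the optimal constant, for every fixed size of the optimum. Suppose that $R$ can be covered by $k$ rays. Adding rays greedily, in any order, uses at most $\frac{k}{k+1}(n+1)$ of them, and at most $(1-\frac1k)n+1$ if $R$ contains all columns. For rational matrices, neither bound can be lowered by $\varepsilon n$ in polynomial time unless P = NP (for the second, $k\ge2$). In terms of the dimension $d$ of $\mathcal F$, the greedy bound is $d$. We show that saving $d^\delta$ rays is NP-hard, whereas for fixed $k$ and $c$ a cover with at most $\max\{k,d-c\}$ rays can be found in polynomial time.

The reduction builds a polytope that either has a highly degenerate vertex or has no degenerate vertex at all. This is a gap version of degeneracy testing, whose NP-completeness is due to Chandrasekaran *et al.* [5]. The columns of $R$ are small perturbations of the right-hand side. A degenerate vertex can use many of them at once, while a nondegenerate one has room for only one.

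Section 2 fixes the notation and defines the MINIMUM CARDINALITY COVER (MCC) problem. Section 3 contains the lower bounds, and Section 4 the algorithms that match them. Section 5 lists some open questions.

## 2 Notation and definitions

We write $[n]=\{1,\dots,n\}$ and denote the support of $v$ by $sup(v)$. The all-ones vector is $\mathbf 1$, the indicator vector of $T$ is $\mathbf 1_T$, and $\mathbb R^T$ is the space of vectors supported in $T$. Matrices are rational and encoded in binary. Subspaces are given by rational bases.

We assume that $\mathcal F$ contains a strictly positive vector, since columns on which all of $\mathcal F$ vanishes can be found by linear programming and deleted. Thus $d=\dim\mathcal F=n-\operatorname{rank}S$.

An *extreme ray* (ER) is a nonzero vector of $\mathcal F$ with minimal support. ERs are counted up to positive scaling. We use the following standard facts [12]. A nonzero $v\in\mathcal F$ is an ER if and only if every vector of $\ker S$ supported in $sup(v)$ is a multiple of $v$. In particular, every ER satisfies
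$$|sup(v)|\le\operatorname{rank}S+1=n-d+1.\tag{1}$$
The ERs correspond to the vertices of $\{v\in\mathcal F\mid\sum_iv_i=1\}$. Hence, if a linear function is negative somewhere on $\mathcal F$, an ER on which it is negative can be found in polynomial time.

A set $C$ of ERs is a *cover* of $R$ if $R\subseteq\bigcup_{v\in C}sup(v)$. As in [6], the *ratio* of a vector is its largest entry divided by its smallest positive entry. The *local ratio* of $C$ is the largest ratio of a member of $C$, and the *global ratio* is the ratio of $\sum_{v\in C}v$. Both equal $1$, the best possible value, if $C$ consists of $0/1$ vectors with disjoint supports.

**Problem 1.** [MCC] Given $S$ and a nonempty set $R\subseteq[n]$, the MINIMUM CARDINALITY COVER problem asks for a cover of $R$ with as few ERs as possible.

We write MCC\* for the case $R=[n]$.

## 3 Complexity of the MCC problem

In this section we prove the following two theorems. All reductions are deterministic.

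**Theorem 1.** *Fix $\varepsilon>0$ and an integer $k\ge1$.*

*(a) Given a rational matrix $S$ and a set $R$ with $|R|\ge(\frac{k}{k+1}-\varepsilon)n$, it is NP-hard to distinguish between the following cases:*

- *$R$ is covered by $k$ ERs that are $0/1$ vectors with disjoint supports;*
- *no ER covers two columns of $R$.*

*(b) Let $k\ge2$. Given a rational matrix $S$ with $S\mathbf 1=\mathbf 0$, it is NP-hard to distinguish between the following cases:*

- *$\mathbf 1$ is the sum of $k$ ERs that are $0/1$ vectors;*
- *every cover of $[n]$ has at least $(1-\frac1k-\varepsilon)n$ ERs.*

**Theorem 2.** *Fix $\delta\in(0,1)$. Given a matrix $S$ with entries in $\{0,\pm1\}$ and at most four nonzero entries per row, and a set $R$ with $|R|\ge d-d^\delta$, it is NP-hard to distinguish between the following cases:*

- *$\mathbf 1$ is the sum of two ERs, each of which covers $R$;*
- *no ER covers two columns of $R$.*

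Taking $k=1$ in Theorem 1(a) and $k=2$ in Theorem 1(b) gives the approximation thresholds.

**Corollary 1.** *For every $\varepsilon\in(0,\frac14)$, it is NP-hard to approximate MCC within $(\frac12-\varepsilon)n$, and MCC\* within $(\frac14-\varepsilon)n$.*

### 3.1 Polytopes whose points have few zeros

Let $M=Kb$ coordinates be divided into $b$ *blocks* of size $K\ge2$. Let $X\subseteq\mathbb R^M$ be the space of vectors whose sum on every block is zero, so that $\dim X=M-b$. For a subspace $U\subseteq X$, define the polytope
$$Q(U)=\{x\in\mathbf 1+U\mid x\ge\mathbf 0\},$$
and let $z(U)$ be the largest number of zero entries of a point of $Q(U)$.

A *transversal* is a set with exactly one coordinate from each block. We say that $U$ *splits* if $[M]$ can be partitioned into transversals $T_1,\dots,T_K$ such that $K\mathbf 1_{T_a}\in Q(U)$ for every $a$. These points are vertices of $Q(U)$, because no nonzero vector of $X$ is supported on a transversal.

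Our reductions start from the following problem.

**Problem 2.** [LABEL COVER] We are given a regular graph $(V,E)$, label sets $\Sigma$ and $\Sigma'$, and maps $\pi_{e,u}:\Sigma\to\Sigma'$ for every edge $e$ and every end $u$ of $e$. A labeling $\ell:V\to\Sigma$ *satisfies* $e=uw$ if $\pi_{e,u}(\ell(u))=\pi_{e,w}(\ell(w))$. The goal is to satisfy as many edges as possible.

Building on Khot [10], Guruswami *et al.* [8] prove the following theorem. We use the form stated in [4, Theorem 2.1].

**Theorem 3.** *For all $\zeta,\gamma>0$ there are label sets of constant size for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where every labeling satisfies fewer than $\zeta|E|$ edges. This holds for instances with the following properties:*

- *for every $u\in V$ and distinct $a,a'\in\Sigma$, at most a fraction $\gamma$ of the edges $e$ at $u$ have $\pi_{e,u}(a)=\pi_{e,u}(a')$;*
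- *every set of $\mu|V|$ vertices spans at least $(\mu^2/2)|E|$ edges.*

The next proof combines the homogeneous constraints used in [4, 8] with the long code of [2].

**Lemma 1.** *Fix $K\ge2$ and $\beta\in(0,1)$. Given $U\subseteq X$ with $\dim U\le\beta M$, it is NP-hard to distinguish the case in which $U$ splits from the case in which $z(U)\le\beta M$.*

*Proof.* Choose an integer $s$ with $(1-1/K)^s\le\beta/2$, and apply Theorem 3 with $\zeta=\gamma=\beta^2/(16s^2)$. Consider the linear space of families $y=(y_{u,a})_{u\in V,a\in\Sigma}$, where each $y_{u,a}:\mathbb Z_K\to\mathbb R$ has sum zero and
$$\sum_{a:\ \pi_{e,u}(a)=j}y_{u,a}=\sum_{a:\ \pi_{e,w}(a)=j}y_{w,a}\qquad\text{for all }e=uw\in E,\ j\in\Sigma'.\tag{2}$$
Create a block for every pair $(u,f)$ with $u\in V$ and $f:\Sigma\to\mathbb Z_K$. Its coordinates are indexed by $i\in\mathbb Z_K$, and we set
$$x(y)_{u,f,i}=\sum_{a\in\Sigma}y_{u,a}(i-f(a)).$$
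The vectors $x(y)$ form a subspace $U\subseteq X$. Repeating every block $\lceil1/\beta\rceil$ times ensures that $\dim U\le\beta M$. It affects neither splitting nor the fraction of zeros of a point, so we ignore the repetitions below.

Assume that $\ell$ satisfies every edge, and let $t\in\mathbb Z_K$. Let $y_{u,\ell(u)}$ take the value $K-1$ at $t$ and $-1$ elsewhere, and let all other $y_{u,a}$ be zero. Then (2) holds, and $\mathbf 1+x(y)=K\mathbf 1_{T_t}$, where $T_t$ consists of the coordinates $(u,f,f(\ell(u))+t)$. These transversals partition $[M]$, so $U$ splits.

Conversely, assume that $\mathbf 1+x(y)\ge\mathbf 0$ has more than $\beta M$ zeros. Let $A_u=\{a\mid y_{u,a}\ne0\}$. If $A_u$ is empty, no coordinate belonging to $u$ is zero. In general, the coordinate $(u,f,i)$ can be zero only if $i-f(a)$ minimizes $y_{u,a}$ for every $a$, since otherwise changing $f(a)$ would give a negative coordinate. For $a\in A_u$, the function $y_{u,a}$ is not constant. Hence at most a fraction $(1-1/K)^{|A_u|}$ of the coordinates belonging to $u$ are zero. It follows that
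$$V'=\{u\mid 1\le|A_u|\le s\}$$
has at least $\beta|V|/2$ elements, and thus spans at least $\beta^2|E|/8$ edges.

For $u\in V'$, the map $\pi_{e,u}$ fails to be injective on $A_u$ for at most a fraction $s^2\gamma/2$ of the edges at $u$. Discard these edges, at most $s^2\gamma|E|=\beta^2|E|/16$ in total. For each remaining edge $e=uw$ inside $V'$, equation (2) gives $\pi_{e,u}(A_u)=\pi_{e,w}(A_w)$. Now choose $\ell(u)\in A_u$ uniformly and independently for $u\in V'$. Each remaining edge inside $V'$ is satisfied with probability at least $1/s^2$. Therefore some labeling satisfies at least $\beta^2|E|/(16s^2)=\zeta|E|$ edges. □

### 3.2 Removing degeneracy

A point with $\beta M$ zeros may still have more zeros than the dimension of $Q(U)$. We remove this degeneracy by enlarging $U$ without creating new points with many zeros. The tool is the rank-preserving matrix of Gabizon and Raz [7], evaluated at one large integer.

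**Lemma 2.** *Given integers $1\le r\le s$ and $B\ge1$, one can compute, in time polynomial in $s$ and $\log B$, an integer $r\times s$ matrix $G$ of rank $r$ with the following property. It is injective on every subspace of dimension at most $r$ that is spanned by integer vectors with entries in $[-B,B]$.*

*Proof.* Let $G_{ij}=\theta^{ij}$, where for now $\theta$ is an indeterminate. Let the columns of an $s\times t$ matrix $Y$ be a basis of such a subspace, chosen among the spanning vectors. Let $G'$ consist of the first $t$ rows of $G$. By the Cauchy–Binet formula,
$$\det(G'Y)=\sum_{J=\{j_1<\dots<j_t\}}\det G'_J\,\det Y_J .$$
By the rearrangement inequality, $\det G'_J$ is monic of degree $\sum_i i j_i$. Among the sets $J$ with $\det Y_J\ne0$, the one obtained by choosing independent rows greedily from the last row upwards dominates every other one entry by entry. Its term therefore has strictly the largest degree.

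Thus $\det(G'Y)$ is a nonzero integer polynomial. Its coefficients are at most $2^s(s!)^2B^s$ in absolute value, so $\theta=2^s(s!)^2B^s+2$ is not a root. This value works for all the subspaces at once. Applying the property to $r$ unit vectors shows that $G$ has rank $r$. □

**Lemma 3.** *Given $U\subseteq X$ and an integer $q$ with $\dim U\le q<M-b$, one can compute in polynomial time a subspace $W$ of dimension $q$, with $U\subseteq W\subseteq X$, such that every point of $Q(W)$ with more than $q$ zeros belongs to $Q(U)$.*

*Proof.* Let $A$ be an integer matrix with kernel $U+\mathbb R\mathbf 1$, and let $r=M-b-q$. The matrix $A$ has at least $r$ rows. Take $G$ from Lemma 2, with $s$ the number of rows of $A$ and $B=M\max_{i,j}|A_{ij}|$. Then $G$ is injective on the span of the images under $A$ of any $r$ or fewer vectors with entries in $\{0,\pm1\}$. Define
$$W=X\cap\ker(GA).$$
Clearly $U\subseteq W$. The space $X$ is spanned by differences of unit vectors, and $\dim A(X)=M-b-\dim U\ge r$. Hence $GA$ has rank $r$ on $X$, and $\dim W=q$.

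Let $x\in Q(W)$ have support $T$ with $|T|\le M-q-1$. Every block of $x$ has sum $K$, so $T$ contains a transversal $T_0$. The vector $x$ is a linear combination of $\mathbf 1_{T_0}$ and of $|T|-b$ differences of unit vectors, one for each element of $T\setminus T_0$. These are at most $r$ vectors with entries in $\{0,\pm1\}$. Since $GAx=GA(x-\mathbf 1)=\mathbf 0$, we obtain $Ax=\mathbf 0$. Thus $x\in U+\mathbb R\mathbf 1$, and the block sums show that $x\in\mathbf 1+U$. □

### 3.3 From polytopes to covers

**Lemma 4.** *Fix $k\ge1$. Given $U\subseteq X$ and integers $q\ge\dim U$ and $p\ge2$ with $p+q\le M-b+1$, one can compute in polynomial time a matrix $S$ of rank $M-q$ with $M+kp$ columns. Its last $kp$ columns form a set $R$, divided into groups $R_1,\dots,R_k$ of size $p$, and the following hold.*

1. *The vector $(\frac kK\mathbf 1,\mathbf 1)\in\mathbb R^M\times\mathbb R^{kp}$ belongs to $\mathcal F$.*
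2. *If $z(U)\le q$, then no ER covers two columns of $R$.*
3. *If $x$ is a vertex of $Q(U)$ with at least $p+q-1$ zeros, then $(x/K,\mathbf 1_{R_a})$ is an ER for every $a\in[k]$.*

*Proof.* Take $W$ from Lemma 3, and let $D$ be an integer $(M-q)\times M$ matrix with kernel $W$. For $Z\subseteq[M]$, define
$$\nu(Z)=\min\{\|D(x-\mathbf 1)\|_\infty\mid x\ge\mathbf 0,\ x_i=0\text{ for all }i\in Z\}.$$
This is a linear program, so the minimum is attained. Its encoding length is bounded by a polynomial in that of $D$, independently of $Z$ [12]. We can therefore compute in polynomial time a rational $\eta>0$ such that every nonzero $\nu(Z)$ is at least $\eta$.

Apply Lemma 2 with $s=M$, $r=M-p+1$, and $B\ge1$ a bound on the entries of an integer basis of $W$. The kernel $H$ of the resulting matrix has dimension $p-1$, and
$$H\cap(W+\mathbb R^T)=\{\mathbf 0\}\qquad\text{whenever }|T|\le M-p-q+1.\tag{3}$$
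Choose a basis $h_1,\dots,h_{p-1}$ of $H$ and let $h_p=-(h_1+\dots+h_{p-1})$. Up to scaling, $\sum_c h_c=\mathbf 0$ is the only linear relation among these vectors. Multiply all of them by a small positive rational, so that $\|Dh_c\|_\infty<\eta$ for every $c$.

Let $S$ be the matrix of the following system in the variables $x\in\mathbb R^M$ and $\lambda\in\mathbb R^{k\times p}$:
$$D\Big(x-\frac1{Kp}\sum_{a=1}^k\sum_{c=1}^p\lambda_{a,c}(\mathbf 1+h_c)\Big)=\mathbf 0.\tag{4}$$
The group $R_a$ consists of the columns of $\lambda_{a,1},\dots,\lambda_{a,p}$. The rank of $S$ is $M-q$, and statement 1 follows from $\sum_ch_c=\mathbf 0$.

For statement 2, let $(x,\lambda)$ be an ER with $\lambda\ne\mathbf 0$, scaled so that $\sum_{a,c}\lambda_{a,c}=Kp$. By (4), $D(x-\mathbf 1)$ is a convex combination of the vectors $Dh_c$. Hence the zero set $Z$ of $x$ satisfies $\nu(Z)<\eta$, and so $\nu(Z)=0$. This means that some point of $Q(W)$ vanishes on $Z$. By Lemma 3 and the assumption $z(U)\le q$, we have $|Z|\le q$. Thus $x$ already has at least $M-q=\operatorname{rank}S$ positive entries. By (1), $\lambda$ has only one.

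For statement 3, let $T=sup(x)$, so that (3) applies to $T$. We first show that $W\cap\mathbb R^T=\{\mathbf 0\}$. If $w\in W\cap\mathbb R^T$, then for small $t>0$ the points $x\pm tw$ belong to $Q(W)$ and have at least $p+q-1>q$ zeros. By Lemma 3 they belong to $Q(U)$. Since $x$ is a vertex, $w=\mathbf 0$.

The vector $v=(x/K,\mathbf 1_{R_a})$ satisfies (4), because $x-\mathbf 1\in W$. Let $(x',\lambda')$ be any solution of (4) supported in $sup(v)$. After subtracting a multiple of $v$, we may assume that $\sum_c\lambda'_{a,c}=0$. Then (4) gives
$$\sum_c\lambda'_{a,c}h_c\in W+\mathbb R^T.$$
By (3) this sum is zero. The numbers $\lambda'_{a,c}$ are therefore all equal, and hence all zero. Consequently $x'\in W\cap\mathbb R^T$, so $x'=\mathbf 0$. This proves that $v$ is an ER. □

*Proof of Theorem 1.* Let $K\ge\max\{k,2\}$ and $0<\beta<1/2$ be constants, and take $U$ from Lemma 1. Apply Lemma 4 with
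$$q=\lfloor\beta M\rfloor,\qquad p=M-b-q+1\ge2 .$$
If $U$ splits, each vertex $K\mathbf 1_{T_a}$ has $M-b=p+q-1$ zeros. Hence the vectors $(\mathbf 1_{T_a},\mathbf 1_{R_a})$, for $a\in[k]$, are ERs. They have disjoint supports and cover $R$. If instead $z(U)\le\beta M$, then $z(U)\le q$ and no ER covers two columns of $R$.

Writing $\rho=1-1/K-\beta$, we have $p\ge\rho M$, and therefore
$$\frac{|R|}{n}=\frac{kp}{M+kp}\ge\frac{k\rho}{1+k\rho}.$$
For (a), take $K$ large and $\beta$ small, so that the right-hand side is at least $\frac{k}{k+1}-\varepsilon$.

For (b), take $K=k$. Then $S\mathbf 1=\mathbf 0$ by statement 1 of Lemma 4. In the first case the $k$ ERs above add up to $\mathbf 1$. In the second case every cover of $[n]$ has at least $|R|$ ERs, and $|R|/n\ge1-\frac1k-\varepsilon$ for small $\beta$. □

### 3.4 The bound in terms of the dimension

In Lemma 4 we have $d-|R|=q$. To prove Theorem 2 we must therefore make $q$ much smaller than the number of zeros of the hidden vertices. We do this with the dispersers that Zuckerman constructed in [14] to amplify the gap for MAX CLIQUE.

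**Theorem 4** ([14]). *For every $\delta'>0$ there are $c_1,c_2>0$ with the following property. For every sufficiently large power of two $N$, one can construct in time polynomial in $N$ a map $\Gamma:[N]\times[\Delta]\to[N']$, with $\Delta\le c_1\log_2N$ and $N'\ge N^{c_2}$, such that $|\Gamma(I\times[\Delta])|\ge N'/2$ whenever $|I|\ge N^{\delta'}$.*

*Proof of Theorem 2.* Apply Lemma 1 with $K=2$ and $\beta=1/10$, obtaining a subspace $U_0$ with $b_0$ blocks. Write the blocks of a point of $Q(U_0)$ as $(1+y_i,1-y_i)$, where $y\in[-1,1]^{b_0}$. In the first case of Lemma 1, there are two vertices given by opposite vectors in $\{\pm1\}^{b_0}$. In the second case, every point has at most $b_0/5$ indices $i$ with $y_i=\pm1$.

Apply Theorem 4 with $\delta'=\delta/2$. Choose $N$ sufficiently large and polynomial in $b_0$, with $N'\ge b_0$ and $N^{\delta/2}\ge b_0$. Reduce the values of $\Gamma$ modulo $b_0$, and regard them as elements of $[b_0]$. Each residue has at most $2N'/b_0$ preimages in $[N']$. Thus we now have $|\Gamma(I\times[\Delta])|\ge b_0/4$ whenever $|I|\ge N^{\delta/2}$.

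Keep the original blocks. For every $j\in[N]$ and every $\sigma\in\{\pm1\}^\Delta$ with $\sigma_1=1$, add the block $(1+y_{j,\sigma},1-y_{j,\sigma})$, where
$$y_{j,\sigma}=\frac1\Delta\sum_{t=1}^\Delta\sigma_t\,y_{\Gamma(j,t)} .$$
This defines a subspace $U$ with $b=b_0+N2^{\Delta-1}$ blocks, which is a polynomial number, and $\dim U=\dim U_0\le b_0$. The new entries are automatically nonnegative, so $Q(U)$ is affinely isomorphic to $Q(U_0)$. The blocks belonging to $j$ contain exactly one zero in total if $y_{\Gamma(j,t)}=\pm1$ for all $t$, and no zero otherwise.

In the first case, $Q(U)$ therefore has two vertices $\mathbf 1\pm u$ with $b_0+N$ zeros each. In the second case, fewer than $N^{\delta/2}$ indices $j$ contribute a zero, because $b_0/5<b_0/4$. Hence $z(U)\le2N^{\delta/2}$.

Apply Lemma 4 with $k=1$, $q=\lfloor2N^{\delta/2}\rfloor$ and $p=N-q$. Its hypotheses hold, since $p+q=N\le b=M-b$. We obtain $d=N$ and $|R|=d-q\ge d-d^\delta$. Divide the first $M$ columns of $S$ by $2$, so that $S\mathbf 1=\mathbf 0$. In the first case, the vectors $\frac12(\mathbf 1\pm u,\mathbf 1)$ are ERs, each covers $R$, and their sum is $\mathbf 1$. In the second case, no ER covers two columns of $R$.

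It remains to make the entries small. Since $S\mathbf 1=\mathbf 0$, each row can be written as $\sum_ia_iv_i=\sum_ia'_iv_i$, with nonnegative integer coefficients and $\sum_ia_i=\sum_ia'_i$. Add the same multiple of $v_1$ to both sides so that this sum becomes a power of two, and divide by it. Expand the coefficients in binary. Each side is now a polynomially long list of terms, each a variable with a weight of the form $2^{-t}$. The weights add up to $1$, and terms of equal weight involve different variables.

As long as a side has more than one term, its smallest weight occurs at least twice. Let $v'$ and $v''$ be the variables of two such terms. Introduce new variables $w,w'$ and the rows
$$v'+v''-w-w'=0,\qquad w-w'=0,$$
and replace the two terms by $w$ with twice the weight. When one variable remains on each side, replace the original row by the equation stating that these two variables are equal.

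The resulting matrix has the required form. Every new variable is forced to be a convex combination of the original ones. Hence the two cones are linearly isomorphic, and the isomorphism preserves $\mathbf 1$ and the entries in $R$. □

## 4 Algorithms for the MCC problem

### 4.1 The greedy procedure

Call a cover *greedy* if it is built by repeatedly adding an ER that covers some uncovered column of $R$. A greedy cover can be found in polynomial time. The covers produced by Algorithm 1 of [6] are also greedy.

**Proposition 1.** *A greedy cover has at most $\min\{|R|,d\}$ ERs. If $R$ has a cover with $k$ ERs, this number is at most $\frac{k}{k+1}(n+1)$, and at most $(1-\frac1k)n+1$ when $R=[n]$. Hence greedy covers approximate MCC within $(n+1)/2$ and MCC\* within $\max\{1,(n+2)/4\}$.*

*Proof.* Each new ER is positive on a column of $R$ where all earlier ones vanish. Thus the number $t$ of ERs is at most $|R|$. For the same reason the ERs are linearly independent, so $t\le d$.

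A cover with $k$ ERs has a member whose support has size at least $|R|/k$. By (1),
$$t\le d\le n+1-|R|/k\le n+1-t/k,$$
which gives both bounds. For the approximation factors, let $k$ be the optimum and divide by $k$. For MCC\*, the bound is $1$ when $k=1$, and otherwise we use $\frac1k(1-\frac1k)\le\frac14$ and $\frac1k\le\frac12$. □

Theorem 1 matches these bounds up to $\varepsilon n$ for every fixed $k$.

### 4.2 Going below the dimension

We now show that the term $d^\delta$ in Theorem 2 is needed. The optimum of MCC\* is the least number of vertices of a polytopal section of $\mathcal F$ that lie in no common facet. Nill and Padrol [11] study this number under the name *codegree*. They show that when it is close to the dimension, the vertices form a so-called weak Cayley configuration. The structure found below, including the factor $3$, is of the kind given by their theorem. Our contribution is to find it from the matrix $S$, without being given the ERs.

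**Theorem 5.** *There is an algorithm which, given $S$ and an integer $c\ge1$, returns either a cover of all columns with at most $d-c$ ERs, or the list of all ERs of $\mathcal F$. In the latter case the list has at most $n^{3c}$ members. The running time is $n^{O(c^2)}$ times a polynomial in the encoding length of $S$.*

*Proof.* We first find ERs $g_1,\dots,g_d$ that form a basis of $\ker S$. As long as the ERs found so far do not span $\ker S$, take a linear function that vanishes on them but not on $\ker S$, and find an ER on which it is nonzero. Let $\alpha_1(v),\dots,\alpha_d(v)$ be the coordinates of $v\in\ker S$ in this basis. The basis covers all columns, since $\mathcal F$ contains a positive vector.

The algorithm maintains a set $J\subseteq[d]$, a set $C$ of ERs and an integer $t$, such that
$$C\text{ covers }\bigcup_{j\in J}sup(g_j),\qquad|C|\le|J|-t,\qquad|J|\le3t .\tag{5}$$
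Initially $J=C=\emptyset$ and $t=0$. The set $C\cup\{g_i\mid i\notin J\}$ always covers all columns and has at most $d-t$ members. We return it as soon as $t\ge c$.

For an ER $g$, let
$$I^+=\{i\notin J\mid\alpha_i(g)>0\},\qquad I^-=\{i\notin J\mid\alpha_i(g)<0\}.$$
Call $g$ *useful* if $I^-\neq\emptyset$ or $|I^+|\ge2$. On every column not covered by $C$, the vectors $g_j$ with $j\in J$ vanish, so on these columns
$$g+\sum_{i\in I^-}|\alpha_i(g)|\,g_i=\sum_{i\in I^+}\alpha_i(g)\,g_i .$$
Hence, if we add to $C$ the ERs on either side of this identity, then $C$ covers the supports of all $g_i$ with $i\in I^+\cup I^-$.

Given a useful ER, we add to $C$ the side with fewer ERs, add $I^+\cup I^-$ to $J$, and increase $t$ by
$$t'=\max\{|I^-|,\,|I^+|-1\}\ge1.$$
Then $|J|$ grows by $|I^+|+|I^-|\le2t'+1\le3t'$, and $|C|$ grows by at most $|I^+|+|I^-|-t'$. So (5) is preserved, and there are at most $c$ such steps.

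It remains to find a useful ER, or else to list all ERs, when $|J|\le3c-3$. Let $L_0$ be the span of $\{g_j\mid j\in J\}$, and let $L_i=L_0+\mathbb Rg_i$ for $i\notin J$. The set $\mathcal A$ of ERs that are not useful is the union of the following sets:

- the set $\mathcal A_0$ of ERs in $L_0$;
- for each $i\notin J$, the set $\mathcal A_i$ of ERs in $L_i$ with $\alpha_i>0$, which we scale so that $\alpha_i=1$. Note that $g_i\in\mathcal A_i$.

If an ER lies in a subspace $L\subseteq\ker S$, then the line it spans is cut out of $L$ by $\dim L-1$ equations of the form $v_e=0$. By trying all such sets of equations we can list $\mathcal A$, and $|\mathcal A|\le n^{3c}$. If $\operatorname{cone}(\mathcal A)=\mathcal F$, then $\mathcal A$ is the list of all ERs. Otherwise some ER lies outside $\operatorname{cone}(\mathcal A)$, and any such ER is useful.

To decide between these cases, we describe $\operatorname{cone}(\mathcal A)$ by inequalities inside $\ker S$. Write $\bar v=(\alpha_j(v))_{j\in J}$. A linear function $v\mapsto y\cdot\bar v+\sum_{i\notin J}\mu_i\alpha_i(v)$ is nonnegative on $\mathcal A$ if and only if
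$$y\cdot\bar a\ge0\ \text{ for all }a\in\mathcal A_0,\qquad\mu_i\ge\mu_i(y):=\max_{a\in\mathcal A_i}(-y\cdot\bar a)\ \text{ for all }i\notin J.$$
Call $y\in\mathbb R^J$ *admissible* if it satisfies the first condition. By Farkas' lemma, $\operatorname{cone}(\mathcal A)$ is defined by
$$\alpha_i(v)\ge0\ \ (i\notin J),\qquad y\cdot\bar v+\sum_{i\notin J}\mu_i(y)\,\alpha_i(v)\ge0\ \ (y\text{ admissible}).\tag{6}$$

If $J$ is empty, the second family is trivial. Otherwise, cut $\mathbb R^J$ by the coordinate hyperplanes and by the hyperplanes orthogonal to the nonzero vectors of the form $\bar a$ or $\bar a-\bar a'$, with $a,a'\in\mathcal A$. The closed cells of this arrangement are pointed cones. The admissible vectors form a union of cells, and every function $\mu_i(y)$ is linear on each cell. In (6) it therefore suffices to take one vector $y$ from each admissible one-dimensional cell. Each such cell spans the intersection of $|J|-1$ of the $n^{O(c)}$ hyperplanes. So we can list these vectors, and there are $n^{O(c^2)}$ of them.

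We test each of the resulting inequalities on $\mathcal F$ by linear programming. If all are valid, then $\operatorname{cone}(\mathcal A)=\mathcal F$ and we return $\mathcal A$. Otherwise we obtain an ER that violates one of them, and this ER is useful. All numbers involved have polynomial encoding length, by Cramer's rule. □

**Corollary 2.** *For fixed $k$ and $c$, if $R$ has a cover with $k$ ERs, then a cover with at most $\max\{k,d-c\}$ ERs can be found in polynomial time. Moreover, the term $d^\delta$ in Theorem 2 cannot be replaced by a constant unless* P = NP. *It cannot be replaced by a function $d^{o(1)}$ unless every problem in* NP *can be solved in time $2^{\ell^{o(1)}}$ on inputs of length $\ell$.*

*Proof.* For the first claim, run the algorithm of Theorem 5. If it returns the list of all ERs, try all subsets of at most $k$ of them.

For the other claims, suppose we must distinguish instances in which one ER covers $R$ from instances in which every cover has at least $\max\{2,d-s\}$ ERs. Run the same procedure with $k=1$ and $c=s+1$. It finds a cover with fewer than $\max\{2,d-s\}$ ERs exactly in the first case. The running time is polynomial if $s$ is bounded, and it is $2^{\ell^{o(1)}}$ if $s=d^{o(1)}$. For the problem of Theorem 2, take $s=\max\{0,d-|R|\}$. □

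## 5 Conclusion and future work

For rational matrices, the approximation thresholds of MCC and MCC\* are asymptotically $n/2$ and $n/4$, assuming P ≠ NP. Any greedy order of the columns attains them. In particular, consider the tractable case of [6], where all columns are covered with minimum global ratio. Even if two $0/1$ rays form an optimal cover, no polynomial time method can guarantee fewer than $(\frac12-\varepsilon)n$ rays, whatever ratio it is allowed.

Three questions remain open. (1) Theorem 1 uses entries with polynomially many bits, and the passage to entries in $\{0,\pm1\}$ in Theorem 2 preserves $d$ but increases $n$. We do not know whether a factor $o(n)$ can be achieved when the entries are bounded. (2) We do not know whether the loss $\varepsilon n$ in Theorem 1 can be reduced to $n^\delta$, as it can for the dimension. (3) The argument for statement 2 of Lemma 4 depends on the sign constraints, so networks in which all reactions are reversible would need a different construction.
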